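\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb R}
\newcommand{\QS}{\Q^{\textup{\textsf{Sel}}}}
\newcommand{\YS}{\Y^{\textup{\textsf{2-Sel}}}}
\newcommand{\DDID}{\textup{\textsf{DDID}}}
\newcommand{\PROB}{\textup{\textsf{DDID}-$\QS$-$\YS$}}
\newcommand{\SUBSETSUM}{\textup{\textsf{Subset-Sum}}}
\newcommand{\set}[2]{\left\{#1 \;\middle|\; #2\right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Robust decision-dependent information discovery is NP-complete:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider robust optimization with decision-dependent information discovery (DDID) under continuous budget uncertainty, where some cost coefficients are queried before a solution is chosen. Chen, German, Omer and Poss recently showed that DDID is NP-complete even if any $q$ items may be queried and any two items form a solution. We give a short, self-contained proof of their theorem. The reduction is from subset sum, and it is verified by writing down one strategy for each player, without solving the adversary's problem. The proof also shows that the problem remains NP-complete for budget $\Gamma=1$, where the uncertainty set is a simplex.\\

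\noindent\textbf{Keywords:} robust optimization, information discovery, budget uncertainty, NP-completeness, subset sum
\end{abstract}

\section{Introduction}

In classical robust optimization, a solution is fixed before anything is learned about the uncertain data. Decision-dependent information discovery, due to Vayanos, Georghiou and Yu~\cite{VGY}, lets the decision maker first look at a part of the data, which she chooses herself. This paper concerns the complexity of that choice when the costs are subject to budget uncertainty.

Let $\Q\subseteq2^{[n]}$ contain the allowed queries and let $\Y\subseteq 2^{[n]}$ contain the feasible solutions. Given nominal costs $c$, deviations $d>0$ and a budget $\Gamma>0$, write
$$
\Xi_\Gamma:=\set{\xi\in\R^n}{0\leq\xi\leq d,\ \sum_{i\in[n]}\frac{\xi_i}{d_i}\leq\Gamma},
\qquad
\Xi_\Gamma(Q,\mu):=\set{\xi\in\Xi_\Gamma}{\xi_i=\mu_i\ \ \forall i\in Q}.
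$$
The value of a query $Q$ is
\begin{equation}
\label{eq:Phi}
\Phi(Q):=\max_{\mu\in\Xi_\Gamma}\ \min_{Y\in\Y}\ \max_{\xi\in\Xi_\Gamma(Q,\mu)}\ \sum_{i\in Y}(c_i+\xi_i).
\end{equation}
In words, the adversary commits to the costs of the queried items, the decision maker picks a solution, and the adversary spends the rest of his budget on the other items. Problem \DDID\ asks, for rational data and a rational threshold $z$, whether some $Q\in\Q$ has $\Phi(Q)\leq z$. As in~\cite{CGOP}, we write \PROB\ for the special case
$$
\QS:=\set{Q\subseteq[n]}{|Q|=q},\qquad \YS:=\set{Y\subseteq[n]}{|Y|=2},
$$
whose input is $(n,q,c,d,\Gamma,z)$.

Exact algorithms for information discovery were developed in~\cite{PGDT} and~\cite{OPR}. Without queries, budget uncertainty preserves the polynomial solvability of the nominal problem~\cite{BS}. Chen, German, Omer and Poss~\cite[Theorem~1 and Corollary~2]{CGOP} showed that queries change this picture, by proving that \PROB\ is NP-complete. Their proof, the only one we know of, studies the least budget $\gamma_Q(z)$ with which the adversary can force a cost of at least $z$. It relates $\gamma_Q$ to $\Phi$, and it passes between strict and non-strict thresholds by a bound on encoding lengths drawn from a formulation in~\cite{OPR}. Six further propositions then describe the optimal solutions of the program defining $\gamma_Q(z)$, check the required hypotheses on instances built from equal-cardinality partition, show that auxiliary items need not be queried, and evaluate $\gamma_Q(z)$ in closed form.

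Our contribution is a direct proof of the same NP-completeness result that needs none of these steps. We keep two ideas from the construction in~\cite{CGOP}. The first is a distinguished cheap item, whose reciprocal deviation must equal the sum of those of the other queried items. The second is a pair of unqueried items of nominal cost zero, which obliges the adversary to hold back part of his budget. The simplification comes from choosing the numbers differently. Every item, including the distinguished one, reaches a reference cost for the \emph{same} expenditure $M$. The items of nominal cost zero are then just the zeros with which we pad a subset sum instance, so no exchange argument is needed for them. Moreover, against any query that does not encode a solution, the adversary wins by moving the queried costs one unit away from their reference values. Our instances have $\Gamma=1$, whereas $\Gamma$ grows with $q$ in~\cite{CGOP}, and this makes the bounds $\xi\leq d$ redundant. Both reductions establish hardness in the weak sense.

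Related selection problems have also been classified. Information discovery with discrete budget uncertainty is treated in~\cite{CGP}, and two-stage robust selection with continuous budget uncertainty, which involves no queries, is shown to be NP-hard in~\cite{GHW}. The polynomial cases found in~\cite{CGOP}, namely $1$-selection and equal deviations, are separate results that we do not revisit.

Section~\ref{sec:NP} proves membership in NP, and Section~\ref{sec:hardness} proves hardness. The only outside facts used for the main result are the polynomial solvability of linear programming and the NP-hardness of \SUBSETSUM.

\section{NP membership}
\label{sec:NP}

We evaluate $\Phi(Q)$ by giving each solution its own copy of the scenario, a device used for $K$-adaptability in~\cite{VGY}.

\begin{lemma}
\label{lem:NP}
\PROB\ is in NP.
\end{lemma}
\begin{proof}
The certificate is $Q$. Consider the linear program in the variables $\tau$, $\mu$ and $(\xi^Y)_{Y\in\Y}$
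\begin{equation}
\label{eq:LP}
\max\set{\tau}{\mu\in\Xi_\Gamma;\quad \xi^Y\in\Xi_\Gamma(Q,\mu)\ \text{ and }\ \tau\leq\sum_{i\in Y}(c_i+\xi^Y_i)\quad\forall Y\in\Y}.
\end{equation}
For fixed $\mu$, the copies $\xi^Y$ can be optimized independently of one another, so the optimal value is $\Phi(Q)$. The program has polynomial size because $|\YS|=\binom n2$.
\end{proof}

Membership is proved in~\cite{CGOP} for all sets $\Q$ and $\Y$ described by linear constraints. We do not need this generality, but it also follows from~\eqref{eq:LP}, since $n+1$ solutions always suffice (see Kurtz~\cite[Example~5]{Kurtz}).

\begin{remark}
For $Y\in\Y$, let $C_Y$ be the set of $\mu\in\Xi_\Gamma$ such that some $\xi\in\Xi_\Gamma(Q,\mu)$ gives $Y$ a cost greater than $z$. This set is convex, being the projection of a convex set, and $\Phi(Q)\leq z$ if and only if $\bigcap_{Y\in\Y}C_Y=\emptyset$. By Helly's theorem, a finite family of convex sets in $\R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. Hence $Q$ and at most $n+1$ solutions form a certificate, which is checked by solving~\eqref{eq:LP} over these solutions only.
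\end{remark}

\section{Hardness of \DDID}
\label{sec:hardness}

\subsection{Polynomial reduction}

An instance of \SUBSETSUM\ consists of positive integers $h_1,\dots,h_k$ and $H$, and the question is whether $\sum_{i\in T}h_i=H$ for some $T\subseteq[k]$. This problem is NP-hard~\cite[SP13]{GJ}, and we may assume $k\geq2$.

Let $n:=2k+3$ and $q:=k+1$, and pad the list with zeros by setting $h_i:=0$ for $k<i<n$. Give each item a \emph{weight} $w_i$ and, with $M:=\max_{i\in[n]}w_i$, a \emph{reference cost} $\ell_i$:
\begin{align*}
w_i&:=3h_i+1, & \ell_i&:=M \qquad\text{for } i<n,\\
w_n&:=3H+k, & \ell_n&:=M-2.
\end{align*}
The instance of \PROB\ is completed by
$$
\Gamma:=1,\qquad z:=2M-2,\qquad c_i:=\ell_i-\frac{M}{w_i},\qquad d_i:=\frac{B}{w_i},\qquad\text{where } B:=qM+z.
$$
It can be computed in polynomial time. The nominal costs are non-negative, because $w_i\geq1$ for all $i$ and $M\geq w_n\geq5$.

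We describe a scenario $\xi$ by the amounts $u_i:=w_i\xi_i$ that the adversary \emph{spends} on the items. Since $\Gamma=1$, the bounds $\xi\leq d$ are redundant, and therefore
\begin{equation}
\label{eq:spend}
\xi\in\Xi_\Gamma\iff u\geq0\ \text{ and }\ \sum_{i\in[n]}u_i\leq B.
\end{equation}
The cost of item $i$ is $c_i+\xi_i=\ell_i+(u_i-M)/w_i$. In other words,
\begin{equation}
\label{eq:cost}
\text{spending } M+w_ix_i \text{ on item } i \text{ makes it cost } \ell_i+x_i .
\end{equation}

Finally, let $s:=(1,\dots,1,-1)\in\R^n$ and define the \emph{imbalance} of $Q\in\QS$ as $\Delta(Q):=\sum_{i\in Q}s_iw_i$. As $|Q|=k+1$, we have
\begin{equation}
\label{eq:Delta}
\Delta(Q)=3\Bigl(\sum_{i\in Q\cap[k]}h_i-H\Bigr)\quad\text{if } n\in Q,
\qquad\qquad
\Delta(Q)\geq q\geq3\quad\text{if } n\notin Q.
\end{equation}

\subsection{Strategies for the two players}

We begin with the decision maker. After a query of imbalance zero, either she sees a cheap pair, or the adversary has spent so much that two padding items form one.

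\begin{proposition}
\label{prop:yes}
If $Q\in\QS$ satisfies $\Delta(Q)=0$ and contains neither $n-2$ nor $n-1$, then $\Phi(Q)\leq z$.
\end{proposition}
\begin{proof}
Since $\Delta(Q)=0$, we have $n\in Q$, and $S:=Q\setminus\{n\}$ satisfies $\sum_{i\in S}w_i=w_n$. Fix $\mu\in\Xi_\Gamma$ and write the amount it spends on each $i\in Q$ as $M+w_ix_i$.

If $x_i+x_n\leq0$ for some $i\in S$, choose $Y=\{i,n\}$. Both items are queried, so by~\eqref{eq:cost} this pair costs $z+x_i+x_n\leq z$.

Otherwise, the total spent on $Q$ is
$$
qM+w_nx_n+\sum_{i\in S}w_ix_i\;=\;qM+\sum_{i\in S}w_i(x_i+x_n)\;>\;qM,
$$
which leaves less than $B-qM=z$ for the unqueried items. Choose $Y=\{n-2,n-1\}$. These two items are unqueried and have $c_i=0$ and $w_i=1$, so each costs exactly what is spent on it. Hence $Y$ costs less than $z$.
\end{proof}

We turn to the adversary. Any imbalance lets him make all queried pairs expensive while keeping $2M$ in reserve, and this reserve is enough for every other pair.

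\begin{proposition}
\label{prop:no}
If $Q\in\QS$ satisfies $\Delta(Q)\neq0$, then $\Phi(Q)>z$.
\end{proposition}
\begin{proof}
By~\eqref{eq:Delta} we have $|\Delta(Q)|\geq3$, so one of the two vectors $x\in\{s,-s\}$ satisfies $\sum_{i\in Q}w_ix_i\leq-3$. Put $p_i:=M+w_ix_i$ for $i\in[n]$, and note that $0\leq p_i\leq2M$. The adversary spends $p_i$ on each $i\in Q$, which totals at most $qM-3$. Given a pair $Y$, he continues as follows, spending nothing outside $Q\cup Y$.
\begin{itemize}
\item If $Y\cap Q=\emptyset$, he spends $M$ on each item of $Y$. By~\eqref{eq:cost}, $Y$ costs $\sum_{i\in Y}\ell_i\geq z$.
\item If $Y\cap Q\neq\emptyset$, he spends $p_j$ on the item $j\in Y\setminus Q$, if there is one. By~\eqref{eq:cost}, $Y$ costs $\sum_{i\in Y}(\ell_i+x_i)$. If $n\in Y$, the two entries of $x$ cancel and this sum equals $z$. If $n\notin Y$, it is at least $2(M-1)=z$.
\end{itemize}
In both cases, $Y$ costs at least $z$ and the total spent is at most $qM-3+2M=B-1$.

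To use the last unit, add $1/n$ to the amount spent on every item. For each pair $Y$, this gives a scenario $\xi^Y$ in which $Y$ costs more than $z$, and $\xi^Y\in\Xi_\Gamma$ by~\eqref{eq:spend}. These scenarios all agree on $Q$, so taking any one of them as $\mu$ in~\eqref{eq:Phi} shows that $\Phi(Q)>z$.
\end{proof}

\begin{theorem}
\label{thm:main}
The instance of \SUBSETSUM\ has a solution if and only if $\Phi(Q)\leq z$ for some $Q\in\QS$.
\end{theorem}
\begin{proof}
Given a solution $T$, let $Q$ consist of $T$, item $n$, and $k-|T|$ of the padding items $k+1,\dots,2k$. Then $|Q|=q$, and $\Delta(Q)=0$ by~\eqref{eq:Delta}. As $Q$ avoids $n-2=2k+1$ and $n-1=2k+2$, Proposition~\ref{prop:yes} gives $\Phi(Q)\leq z$.

Conversely, if $\Phi(Q)\leq z$, then $\Delta(Q)=0$ by Proposition~\ref{prop:no}, and $Q\cap[k]$ is a solution by~\eqref{eq:Delta}.
\end{proof}

\begin{corollary}
\PROB\ is NP-complete, even when $c\geq0$ and $\Gamma=1$.
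\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:NP} with Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The same holds for every fixed rational $\Gamma>0$. Append copies of $H+1$ to the list $h_1,\dots,h_k$ until $k\geq3\Gamma$, which does not change the answer, and build the instance with $d_i:=B/(\Gamma w_i)$. The only effect on~\eqref{eq:spend} is to add the bounds $u_i\leq B/\Gamma$. They do not affect the proof of Proposition~\ref{prop:yes}. The scenarios in Proposition~\ref{prop:no} satisfy them, since there $u_i\leq2M+1\leq3M\leq B/\Gamma$.
\end{remark}

\end{document}
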